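# Network Autoregressions with Unrestricted Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be learned about network effects in a factor network autoregression when the number of common factors in the errors is unknown. There are $N$ nodes and $T$ periods, and the networks are treated as observed. If the networks are strictly stationary and independent of the errors, we construct tests and confidence regions that are valid in finite samples for every error process. We evaluate precision at a Gaussian benchmark with $q$ strong factors and stable dynamics. For geometrically mixing networks we derive the root-$NT$ power envelope. Our tests attain it as the number of placebo networks grows, provided $\log T\ll N\ll T^2/\log T$. For dense networks and a given momentum coefficient, the same envelope binds all tests that are valid under $R$ factors, however slowly $R$ diverges. The factor structure then carries no first-order information on network effects. Finally, we let the factors depend on dense networks that move in the span of $s$ fixed matrices. The cross-section then stops improving the rate at $R\sim q\log N/\log\log N$ if $s=1$, and at $\log R\sim\sqrt{2\log s\log N}$ if $s\ge2$. Both thresholds are sharp over this class of networks.

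## 1 Introduction

Economies can move together because shocks travel along the links between them, or because the same shocks hit all of them. Separating the two mechanisms is the basic difficulty in measuring spillovers. The usual solution gives the errors a small, known number of common factors and estimates them along with the network effects.

The factor network autoregression (FNAR) of Barigozzi, Cavaliere and Moramarco (2022), hereafter BCM, follows this route. An $N$-vector of outcomes satisfies
$$
y_t=\sum_{a=1}^r\beta_a\frac{F_{a,t-1}}{N}y_{t-1}+\rho y_{t-1}+\nu_t,\qquad \nu_t=\Lambda G_t+\epsilon_t, \tag{1.1}
$$
where the $F_{a,t}$ are time-varying networks and $G_t$ contains $q$ serially correlated node factors. BCM give a $\sqrt{NT}$ limit theory for least squares with the correct $q$. They also assume that networks and errors are independent, and present this as a technical simplification.

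Knowing $q$ is a strong requirement in this model. A dense network averages out idiosyncratic shocks, so the regressor $F_{a,t-1}y_{t-1}/N$ mostly consists of lagged common shocks. A small network effect can therefore look like a few additional weak factors. We ask how many node factors can be allowed, and what identifies the network effects when their number is left open.

We obtain three results. Validity is always required over a large class of errors, while precision is measured at a stable Gaussian version of (1.1).

First, if the networks are strictly stationary and independent of the errors, no model for the errors is needed. We characterize identification and construct confidence regions with guaranteed coverage for all $N$ and $T$. The errors may have any number of factors, trends, breaks or heavy tails. At the benchmark the regions shrink at rate $\sqrt{NT}$, provided the networks mix and vary enough, $\beta\neq0$, and $\log T\ll N\ll T^2/\log T$.

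Second, we find the efficiency bound for this problem and attain it. For dense networks and given $\rho$, the bound stays the same if the errors are known to have at most $R$ factors, for any $R\to\infty$. All root-$NT$ information that survives uncertainty about the number of factors comes from the time variation of the networks.

Third, we determine how many factors can be tolerated when time variation or independence is missing. The table summarizes the answers for dense networks.

| Networks | Node factors | A larger $N$ stops improving the rate at |
|---|---|---|
| Constant | Unrestricted dynamics | $R\sim q\log N/\log\log N$ |
| Moving in the span of $s\ge2$ matrices | May depend on the networks | $\log R\sim\sqrt{2\log s\log N}$ |
| Stationary, mixing and sufficiently variable | Independent of the networks | No finite or infinite $R$ |

Section 2 reviews the literature, Section 3 presents the model, and Section 4 describes the procedures. Section 5 contains the theory and Section 6 concludes. The proofs are in the Supplementary Material.

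**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\langle Z,Z^*\rangle=\operatorname{tr}(Z'Z^*)$. The projector onto a subspace $\mathcal S$, or onto the columns of a matrix, is $P_{\mathcal S}$, and $M_{\mathcal S}=I-P_{\mathcal S}$. The matrices $\nu$ and $\epsilon$ are $N\times T$, and $G$ is $T\times q$. We fix $\alpha\in(0,1/3)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Positive constants $c,C$ do not depend on $N$, $T$ or $R$.

## 2 Related literature

Network autoregressions originate with Zhu et al. (2017). Krampe (2019) allows for dynamic networks, and Chen, Fan and Zhu (2023) and Higgins and Martellosio (2019) add error factors. The underlying theory is that of Bai (2009) and Moon and Weidner (2015, 2017), which assumes strong factors. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, given exogenous regressors and a bound on the number of factors. Hayes and Levin (2024) give lower bounds for peer effects in cross-sectional models with growing degrees. Mlikota (2026) connects network autoregressions with factor representations. To our knowledge, neither the efficiency bound nor the thresholds below appear in this literature.

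Our procedures build on design-based inference. Centring a regressor at its mean over the assignment goes back to Robins, Mark and Newey (1992). Borusyak and Hull (2023) develop this idea, together with randomization tests, for spillovers under a specified assignment process. Time shifts are used to test independence by Harris (2020) and Yuan and Shou (2024). The random placement of the observation among its shifts is the serial method of Besag and Clifford (1989). Theorem 5.1 applies these ideas directly. Our contribution is the optimality theory in a high-dimensional dynamic model where the network law is unknown.

Three technical devices are also borrowed. Lemma B.1 is the adaptive Gaussian composition argument known in differential privacy (Smith and Thakurta, 2022). Lemma B.2 is a resolvent expansion of the kind used by Moon and Weidner (2015). The Krylov estimate for $s=1$ adapts the analysis of GMRES by Moret (1997).

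## 3 Model

Let $p=r+1$ and $\theta=(\beta',\rho)'\in\Theta$, with $\Theta$ compact. Put $A_{a,t}=F_{a,t-1}/N$ for $a\le r$ and $A_{p,t}=I_N$. The networks have zero diagonals, and $A$ denotes their whole path. With $A_t(\theta)=\sum_a\theta_aA_{a,t}$, the model is
$$
y_t=A_t(\theta)y_{t-1}+\nu_t,\qquad t=1,\dots,T,\qquad y_0=0. \tag{3.1}
$$
Nodal effects are included in $\nu_t$. We use three classes of distributions satisfying (3.1).

- In $\mathcal P_\infty(\theta)$, the networks are strictly stationary and independent of $\nu$. Nothing else is assumed.
- In $\mathcal Q_R(\theta)$, we have $\nu=\Gamma+\epsilon$ with $\operatorname{rank}\Gamma\le R$. The entries of $\epsilon$ are i.i.d. standard normal and independent of $(\Gamma,A)$. The matrix $\Gamma$ may depend on $A$.
- $\mathcal P_R(\theta)$ imposes both sets of restrictions.

Let $\theta_0$ be the true coefficient. The regressor $X_a$ is the $N\times T$ matrix with columns
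$$
A_{a,t}y_{t-1}=\sum_{l=1}^{t-1}\Psi_{a,t,l}\,\nu_{t-l},\qquad 
\Psi_{a,t,l}=A_{a,t}A_{t-1}(\theta_0)\cdots A_{t-l+1}(\theta_0). \tag{3.2}
$$
Replacing each $\Psi_{a,t,l}$ by its expectation defines $\bar X_a$. The remainder $\tilde X_a=X_a-\bar X_a$ is the part of the regressor due to fluctuations of the networks.

For $d=(d_\beta',d_\rho)'$ we write $X(d)=\sum_ad_aX_a$, and likewise for other objects indexed by $a$. The residuals $e_t(\theta)=y_t-A_t(\theta)y_{t-1}$ satisfy
$$
e(\theta)=\nu+X(\theta_0-\theta). \tag{3.3}
$$

## 4 Inference

Fix an integer $K\ge2/\alpha$, a spacing $H\ge1$ and a working number of factors $q$. We suppose that the networks are also observed for $(K-1)H$ periods before and after the outcome sample. In the asymptotics, $H$ may diverge arbitrarily slowly.

**Placebo regressors.** For an $N\times T$ input $Z$ and an integer $j$, run the model with the networks shifted by $jH$:
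$$
y^j_t=A_{t+jH}(\theta)y^j_{t-1}+Z_t,\qquad y_0^j=0.
$$
Let $\mathcal X^j_{a,\theta}(Z)$ have columns $A_{a,t+jH}y^j_{t-1}$. For every $\theta$, $\mathcal X^0_{a,\theta}(e(\theta))$ is the actual regressor $X_a$.

**Scores and losses.** Let $\Pi(Z)$ be $Z$ minus a best rank-$q$ approximation. Define
$$
S_j(\theta)=\Big(\big\langle\mathcal X^j_{a,\theta}(e(\theta)),\Pi(e(\theta))\big\rangle\Big)_{a\le p},
$$
$$
Q_j(\theta)=\min_{\vartheta\in\Theta}\Big\|\Pi\Big(e(\theta)-\sum_a(\vartheta_a-\theta_a)\mathcal X^j_{a,\theta}(e(\theta))\Big)\Big\|_F^2 .
$$
Thus $Q_0$ is the least-squares loss of BCM, and $Q_j$ is the same loss for a placebo network.

**Tests and regions.** Draw $J$ uniformly from $\{0,\dots,K-1\}$, independently of everything else, and let $\mathcal J=\{-J,\dots,K-1-J\}$. The *test in direction $h$* rejects $\theta$ when
$$
\#\{j\in\mathcal J:h'S_j(\theta)\ge h'S_0(\theta)\}\le\alpha K. \tag{4.1}
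$$
Let $S_\bullet$ be the average of $S_j$ over $\mathcal J$. The region $\mathcal C$ consists of all $\theta\in\Theta$ for which neither of the following holds:

(a) $\#\{j\in\mathcal J:|S_j-S_\bullet|\ge|S_0-S_\bullet|\}\le\alpha K-1$;

(b) $Q_0<Q_j$ for every $j\in\mathcal J\setminus\{0\}$.

Rule (a) excludes nearby values of $\theta$, and rule (b) excludes distant ones.

## 5 Theory

### 5.1 Assumptions

The assumptions below describe the benchmark at which precision is measured. Validity does not require them. The numbers $r$ and $q$ are fixed.

**Assumption 1 (Benchmark errors).** $\nu_t=\Lambda G_t+\epsilon_t$, where:

(i) $\Lambda$ is deterministic and the eigenvalues of $\Lambda'\Lambda/N$ lie in $[c,C]$;

(ii) $G_t=\Xi G_{t-1}+u_t$ is stationary, with $\Xi$ fixed and of spectral radius below one;

(iii) $u_t\sim\mathcal N(0,I_q)$ and $\epsilon_t\sim\mathcal N(0,I_N)$ are i.i.d. sequences, independent of each other and of $A$.

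**Assumption 2 (Stability).** $\Theta$ is fixed and convex, and $\theta_0$ is a fixed interior point. Almost surely, $\|A_{a,t}\|\le C$ and $\|A_t(\theta)\|\le\kappa<1$ for all $\theta\in\Theta$.

**Assumption 3 (Network dynamics).** The networks are strictly stationary, with absolute regularity coefficients at most $C\kappa^k$ at lag $k$. The following limits exist:
$$
V_{ab}=\lim_{N,T\to\infty}\frac1{NT}\mathbb E\langle\tilde X_a,M_\Lambda\tilde X_b\rangle .
$$

**Assumption 4 (Dense scaling).** $\|A_{a,t}\|_F\le C$ for $a\le r$.

This is an almost sure version of the normalization in BCM. It holds whenever the entries of $F_{a,t}$ are bounded.

**Assumption 5 (Network variation).** $\beta_0\ne0$, and for all $d$,
$$
\mathbb E\big\|M_\Lambda\{A_t(d)-\mathbb EA_t(d)\}\Lambda\big\|_F^2\ge cN|d_\beta|^2 .
$$

One scalar source of variation is enough when $r=1$. For example, take $F_t=\pi_tF^{(1)}+(1-\pi_t)F^{(2)}$ with $\operatorname{Var}(\pi_t)\ge c$. The inequality then holds if $\|M_\Lambda(F^{(1)}-F^{(2)})\Lambda/N\|_F^2\ge cN$. It fails if links with bounded variances fluctuate independently of one another, as in the simulations of BCM. In their tables, the error for $\beta$ is indeed almost constant in $N$.

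**Assumption 6 (Finite span).** For a fixed $s$ and all $a\le r$, $A_{a,t}=\sum_{l=1}^sf_{alt}B_l$. The $B_l$ are deterministic, $\|B_l\|_F\le1$ and $|f_{alt}|\le C$.

### 5.2 Identification and validity

**Proposition 5.1 (Identification).** Take a law in $\mathcal P_\infty(\theta_0)$ under which $\operatorname{vec}\nu$ has a finite, positive definite second moment matrix. The same law of $(A,y)$ arises in $\mathcal P_\infty(\theta)$ if and only if $\Psi_{t,l}(\theta_0-\theta)$ is almost surely constant for all $1\le l<t\le T$.

The identified set is therefore the intersection of $\Theta$ with an affine space. The case $l=1$ identifies the coefficients of fluctuating networks. The case $l=2$ shows that they can identify other coefficients as well. For instance, if $r=1$, the network is random, $\beta_0\ne0$ and $T\ge3$, then $\rho$ is identified although the serial dependence of $\nu_t$ is unrestricted.

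**Theorem 5.1 (Finite-sample validity).** For all $N,T,H,q$ and every law in $\mathcal P_\infty(\theta)$, the test (4.1) rejects $\theta$ with probability at most $\alpha$, and $\mathbb P(\theta\in\mathcal C)\ge1-\alpha$.

### 5.3 Efficiency

Fix $h\in\mathbb R^p$ and let $\theta_h=\theta_0-h/\sqrt{NT}$. We test $\theta_h$ when the data come from the benchmark. Competing tests may be randomized, and may use the entire network path, its law and all benchmark parameters.

**Theorem 5.2 (Power envelope).** Let Assumptions 1–3 hold and $N,T\to\infty$. A sequence of tests $\phi$ satisfies
$$
\limsup\mathbb E\phi\le\Phi\big(\sqrt{h'Vh}-z_\alpha\big) \tag{5.1}
$$
in either of the following cases:

(i) $\phi$ has level $\alpha$ on $\mathcal P_\infty(\theta_h)$;

(ii) Assumption 4 holds, $h_\rho=0$, and $\phi$ has level $\alpha$ on $\mathcal P_R(\theta_h)$ for some sequence $R\to\infty$.

**Theorem 5.3 (Attainment).** Let Assumptions 1–3 hold, and let the working number of factors be that of the benchmark. Suppose that $K$ is fixed, $N,T,H\to\infty$, $(\log T)/N\to0$ and $N(\log T)/T^2\to0$.

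(i) If $\mu=\sqrt{h'Vh}>0$, the probability that (4.1) rejects $\theta_h$ converges to
$$
\pi_K(\mu)=\mathbb P\big(1+\#\{1\le i<K:\zeta_i\ge\zeta_0+\mu\}\le\alpha K\big),
$$
where the $\zeta_i$ are independent standard normals. Moreover, $\pi_K(\mu)\to\Phi(\mu-z_\alpha)$ as $K\to\infty$.

(ii) If Assumption 5 also holds, then $V$ is positive definite and
$$
\sup_{\theta\in\mathcal C}|\theta-\theta_0|=O_p\big((NT)^{-1/2}\big).
$$

We make three comments.

First, by Lemma B.3, the information matrix of least squares with known $q$ decomposes as
$$
\frac{\langle X_a,M_\Lambda X_bM_G\rangle}{NT}=V_{ab}+\frac{\langle\bar X_a,M_\Lambda\bar X_bM_G\rangle}{NT}+o_p(1).
$$
Theorem 5.3 recovers the first term with no error model. Theorem 5.2(ii) shows that, for dense network effects, the second term is entirely lost once a diverging number of factors is allowed. For constant networks $V=0$, so no such test has nontrivial power at distance $(NT)^{-1/2}$.

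Second, Theorem 5.3 does not use Assumption 4, so it also covers sparse networks. It needs no bias correction, because the leading incidental parameter bias is common to all the scores $S_j$.

Third, we treat the network factors as observed, whereas BCM estimate them from many layers. The impossibility results in Theorems 5.2 and 5.4(i) also apply in their setting if the layer noise is independent of everything else. Our positive results do not account for that estimation error.

### 5.4 Number of node factors

We now drop the independence between node factors and networks from the validity requirement. Define
$$
\psi_1(R)=\frac Rq\log R,\qquad\psi_s(R)=\frac{(\log R)^2}{2\log s}\quad(s\ge2).
$$

**Theorem 5.4 (Sharp thresholds).** Let $N,T,R\to\infty$. Consider confidence regions for $\beta$ with coverage at least $1-\alpha$ on every $\mathcal Q_R(\theta)$, with $\rho$ known.

(i) Let Assumptions 1, 2 and 6 hold, and fix $\varepsilon>0$. Eventually, with probability at least $1-3\alpha$, every such region has diameter at least
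$$
c\,\Big[T\Big(1+Ne^{-(1-\varepsilon)\psi_s(R)}\Big)\Big]^{-1/2}.
$$

(ii) Suppose that $\psi_s(R)/\log N\to\gamma\in(0,1)$ and $T\ge N^c$ for some $c>0$. There is a benchmark with $r=1$ that satisfies Assumptions 1, 2 and 6, and a region whose diameter, with probability tending to one, is at most
$$
T^{-1/2}N^{-(1-\gamma)/2+o(1)}.
$$
For $s=1$ the network in this benchmark is constant.

Under the conditions of (ii), the best rate over these networks is thus $\sqrt{TN^{1-\gamma}}$, up to a factor $N^{o(1)}$. Once $\liminf\psi_s(R)/\log N>1$, none of them permits a rate faster than $\sqrt T$. Solving $\psi_s(R)=\log N$ gives the thresholds in the Introduction.

The two thresholds reflect how a common shock propagates. With one matrix it reaches one new cross-sectional direction per period. With $s$ matrices it can reach $s^k$ directions after $k$ periods, because the order in which they act matters.

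## 6 Conclusions

For dense networks, the error factor structure adds no first-order information on network effects at the benchmark once the number of factors is left open. Time variation in networks that are independent of the errors does provide such information. It can be used efficiently by tests whose validity places no restriction on the errors.

Three questions remain open. The first is efficient inference with estimated network factors. The second is the optimal rate when the networks vary but $V=0$. The third is the efficiency bound at non-Gaussian or heteroskedastic benchmarks, where our procedures remain valid but need not be optimal.

# Supplementary Material

Under Assumption 1 we write $\Gamma=\Lambda G'$. A matrix is called *predictable* if its column $t$ is a function of $A$ and the shocks dated before $t$.

## A Proofs of the main results

### A.1 Proof of Proposition 5.1

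The observed law arises in $\mathcal P_\infty(\theta)$ exactly when $e(\theta)$ is independent of $A$. By (3.3), $\operatorname{vec}e(\theta)=(I+\boldsymbol\Psi)\operatorname{vec}\nu$, where $\boldsymbol\Psi$ is strictly lower triangular with blocks $\Psi_{t,l}(\theta_0-\theta)$. If $\boldsymbol\Psi$ is constant, independence follows.

Conversely, let $LL'$ be the Cholesky factorization of the second moment of $\operatorname{vec}\nu$. Independence implies that $(I+\boldsymbol\Psi)LL'(I+\boldsymbol\Psi)'$ is constant. Its Cholesky factor is $(I+\boldsymbol\Psi)L$ and is unique, so $\boldsymbol\Psi$ is constant. ∎

### A.2 Proof of Theorem 5.1

At the true coefficient $e(\theta)=\nu$. Hence $(S_j,Q_j)$ is a fixed function of $\nu$ and the networks at times $jH+1,\dots,jH+T$. Given $\nu$, this sequence is strictly stationary in $j$.

The law of the ordered list $(S_j,Q_j)_{j\in\mathcal J}$ given $J$ therefore does not depend on $J$. The actual network occupies position $J+1$, which is uniform and independent of the list. Applied to each position in turn, rule (4.1) marks at most $\alpha K$ positions. Rules (a) and (b) together also mark at most $\alpha K$. So the actual network is marked with probability at most $\alpha$. ∎

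### A.3 Proof of Theorem 5.2

Put $\delta=h/\sqrt{NT}$. Let $\bar{\mathcal X}=\sum_a\delta_a\mathbb E\mathcal X^0_{a,\theta_0}$. This is a deterministic, strictly causal linear map with norm at most $C|\delta|$. Define
$$
\mathcal L(G,\epsilon)=\Lambda G'+\epsilon+P\bar{\mathcal X}(\Lambda G')+\iota\,\bar{\mathcal X}(\epsilon).
$$
In case (i), take $P=I_N$ and $\iota=1$. In case (ii), take $\iota=0$ and let $P$ project onto the columns of $\mathbb E[\Psi_{t,l}(\delta)]\Lambda$ for $l\le k=\lfloor R/q\rfloor-1$.

The model with coefficient $\theta_h$, the benchmark networks and errors $\mathcal L(G,\epsilon)$ belongs to the relevant null class. In case (ii), its common component is a function of $G$ and has rank at most $q(k+1)\le R$. A test is a function of $A$, $e(\theta_h)$ and its own randomization. It is therefore enough to compare the residuals under this null and under the benchmark.

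Set $g_0=0$ and $g_t=(\Lambda'\Lambda)^{-1}\Lambda'\tilde X_t(\delta)$. Define $\eta$ recursively by
$$
(I+\iota\bar{\mathcal X})\eta=M_\Lambda\tilde X(\delta)-P\bar{\mathcal X}(\Lambda g')+(I-P)\bar{\mathcal X}(\Gamma)+(1-\iota)\bar{\mathcal X}(\epsilon). \tag{A.1}
$$
Substitution gives $\mathcal L(G+g,\epsilon+\eta)=\nu+X(\delta)$. The benchmark residuals thus arise from the null residuals by adding the predictable drift $(g_t-\Xi g_{t-1},\eta_t)$ to $(u_t,\epsilon_t)$.

Since $\|\tilde X(\delta)\|_F=O_p(1)$, we have $\|g\|_F=O_p(N^{-1/2})$, and the second term on the right of (A.1) is $O_p(|\delta|)$. The last two terms vanish in case (i). In case (ii), $\|\mathbb E\Psi_{t,l}(\delta)\|_F\le C|\delta|\kappa^l$, so
$$
\mathbb E\|(I-P)\bar{\mathcal X}(\Gamma)\|_F^2\le CNT|\delta|^2\kappa^{2k}\to0,\qquad
\mathbb E\|\bar{\mathcal X}(\epsilon)\|_F^2\le CT|\delta|^2\to0 .
$$
By Lemma B.3(iii), the total squared drift converges in probability to $h'Vh$. Apply Lemma B.1(i) with any $\mu>\sqrt{h'Vh}$, and let $\mu$ decrease to this value. ∎

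### A.4 Proof of Theorem 5.3

Write $X^j_a=\mathcal X^j_{a,\theta_0}(\nu)$ and $\tilde X_a^j=X_a^j-\bar X_a$. We work on the event
$$
\|\nu\|_F\le C\sqrt{NT},\qquad\|\epsilon\|\le C\sqrt{N+T},\qquad\sigma_q(\Gamma)\ge c\sqrt{NT},
$$
where $\sigma_q$ is the $q$-th singular value. Its probability tends to one. Gaussian tail bounds also give
$$
\max_t(|\nu_t|^2+|\Gamma_t|^2)=O_p(N\log T),\qquad\max_t(P_G)_{tt}=O_p((\log T)/T).
$$
By Assumption 2 and the resolvent identity, the maps $\mathcal X^j_{a,\theta}$ and their first two derivatives in $\theta$ are uniformly bounded operators for the Frobenius norm.

**Step 1: the score at $\theta_0$.** By Lemma B.2,
$$
\Pi(\nu)=M_\Lambda\epsilon-M_\Lambda\epsilon P_G+\Delta,\qquad\|\Delta\|_F\le C(N+T)/\sqrt{NT}.
$$
The matrix $\Delta$ is a function of $(G,\epsilon)$. Lemma B.3(ii) and the rate conditions give
$$
\langle\tilde X^j_a,\Delta\rangle=O_p\big(\sqrt{N\log T}\,(N+T)/\sqrt{NT}\big)=o_p(\sqrt{NT}).
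$$

For the term $\langle\tilde X_a^j,M_\Lambda\epsilon P_G\rangle$, split $\tilde X^j_a=\tilde{\mathcal X}^j_a(\Gamma)+\tilde{\mathcal X}^j_a(\epsilon)$, in the notation of Lemma B.3. Given $(A,G)$, the contribution of the first part is centred Gaussian. Its standard deviation is at most $\|\tilde{\mathcal X}^j_a(\Gamma)P_G\|_F=O_p(\sqrt{N\log T})$.

The second contribution is a quadratic form in $\epsilon$, given by an operator of bounded norm and rank at most $Nq$. Its conditional variance is at most $CN$, and its conditional mean is
$$
\sum_l\sum_{t>l}(P_G)_{t,t-l}\operatorname{tr}\big\{M_\Lambda(\Psi_{a,t+jH,l}-\mathbb E\Psi_{a,t,l})\big\}.
$$
We have $\sum_t(P_G)_{t,t-l}^2\le q\max_t(P_G)_{tt}$. By Lemma B.3(i), this mean is $O_p(N\sqrt{(\log T)/T})=o_p(\sqrt{NT})$. Consequently
$$
\big(\langle\tilde X^j_a,\Pi(\nu)\rangle\big)_a=\sqrt{NT}\,Z_j+o_p(\sqrt{NT}),\qquad 
Z_j=\frac{(\langle\tilde X^j_a,M_\Lambda\epsilon\rangle)_a}{\sqrt{NT}} .
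$$
Lemmas B.1(ii) and B.3(iii) and the Cramér–Wold device show that the $Z_j$, $|j|<K$, converge jointly to independent $\mathcal N(0,V)$ vectors.

**Step 2: a uniform expansion.** Let $\theta=\theta_0-\delta$, where $|\delta|\le\delta_0$ and $\delta_0$ is a small constant. Lemma B.2 gives, in Frobenius norm,
$$
\Pi(e(\theta))=\Pi(\nu)+M_\Lambda X(\delta)M_G+O\big((o(1)+|\delta|)|\delta|\sqrt{NT}\big). \tag{A.2}
$$
A Taylor expansion gives
$$
\mathcal X^j_{a,\theta}(e(\theta))=X^j_a+\sum_b\delta_bY^j_{ab}+O(|\delta|^2\sqrt{NT}),
$$
where $Y^j_{ab}$ is predictable and $\|Y^j_{ab}\|_F\le C\|\nu\|_F$. Hence $\langle Y^j_{ab},\epsilon\rangle=O_p(\sqrt{NT})$. We also have $\|\Pi(e(\theta))-\epsilon\|_F\le C(\sqrt{N+T}+|\delta|\sqrt{NT})$. Replacing $\mathcal X^j_{a,\theta}(e(\theta))$ by $X^j_a$ in $S_j$ therefore costs at most $o_p(NT)|\delta|+CNT|\delta|^2$.

The vector $\bar S(\theta)=(\langle\bar X_a,\Pi(e(\theta))\rangle)_a$ does not depend on $j$. Lemma B.3(ii) and (iii) give
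$$
(NT)^{-1}\langle\tilde X^j_a,M_\Lambda X_bM_G\rangle\to_pV_{ab}\mathbf 1\{j=0\}.
$$
Combining this with (A.2) and Step 1, we obtain, uniformly in $|\delta|\le\delta_0$,
$$
\big|S_j(\theta)-\bar S(\theta)-\sqrt{NT}Z_j-\mathbf 1\{j=0\}NT\,V\delta\big|
\le o_p(\sqrt{NT})+o_p(NT)|\delta|+CNT|\delta|^2. \tag{A.3}
$$
Taking $\delta=h/\sqrt{NT}$ gives the limit $\pi_K(\mu)$, since ties have probability zero in the limit. The law of large numbers for $\zeta_1,\zeta_2,\dots$ gives the limit as $K\to\infty$. This proves (i).

**Step 3: nearby values.** Given $A$, the vector $\tilde X_t(d)$ is linear in independent Gaussian shocks. Its coefficient on $u_{t-1}$ is $\{A_t(d)-\mathbb EA_t(d)\}\Lambda$, so $d'Vd\ge c|d_\beta|^2$. If $d_\beta=0$, its coefficient on $u_{t-2}$ is $d_\rho\{A_{t-1}(\theta_0)-\mathbb EA_{t-1}(\theta_0)\}\Lambda$, so $d'Vd\ge cd_\rho^2|\beta_0|^2$. Thus $V$ is positive definite.

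Take $\delta_0$ small and $M$ large. With limiting probability arbitrarily close to one, (A.3) implies
$$
|S_j-\bar S-\mathbf 1\{j=0\}NT\,V\delta|\le NT|V\delta|/20
$$
for all $j$ and all $M/\sqrt{NT}\le|\delta|\le\delta_0$. Since $K\ge6$, the score $S_0$ is then strictly the farthest from $S_\bullet$. Rule (a) excludes all these values.

**Step 4: distant values.** Fix $j\ne0$ and let
$$
W=\Gamma+X(\theta_0-\theta)-\sum_a(\vartheta_a-\theta_a)\mathcal X^j_{a,\theta}(e(\theta)).
$$
Then $Q_j(\theta)=\min_{\vartheta,\mathcal S}\|M_{\mathcal S}(W+\epsilon)\|_F^2$ over subspaces of dimension $q$, whereas $Q_0\le\|\epsilon\|_F^2$. The matrix $W/\sqrt{NT}$ is bounded and Lipschitz on $\Theta^2$. The same holds in probability for its components below, so the pointwise $o_p(NT)$ bounds in this step are uniform in $(\theta,\vartheta)$.

We have $\langle W,\epsilon\rangle=O_p(\sqrt{NT})$ and $\|P_{\mathcal S}\epsilon\|_F\le\sqrt q\|\epsilon\|$. Therefore
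$$
Q_j(\theta)-Q_0\ge\min_{\vartheta,\mathcal S}\|M_{\mathcal S}W\|_F^2-o_p(NT). \tag{A.4}
$$
For $t\ge3$ write $W_t=\sum_{l=0}^2L_{t,l}u_{t-l}+W^\circ_t$. Here $L_{t,l}$ is a function of $A$ with $\|L_{t,l}\|_F\le C\sqrt N$, and $W^\circ_t$ does not involve $u_t,u_{t-1},u_{t-2}$. Given $A$, the matrices
$$
W_tW_t'-W^\circ_tW^{\circ\prime}_t-\sum_lL_{t,l}L_{t,l}'
$$
are centred and uncorrelated at lags above two. Their nuclear norms are $O(N)$ in $L^2$. Their sum consequently has trace and Frobenius norm $O_p(N\sqrt T)$. Uniformly in $\mathcal S$,
$$
\|M_{\mathcal S}W\|_F^2\ge\sum_{t,l}\|M_{\mathcal S}L_{t,l}\|_F^2-o_p(NT)\ge c\sum_{t,l}\|M_\Lambda L_{t,l}\|_F^2-o_p(NT). \tag{A.5}
$$
The last inequality uses $L_{t,0}=\Lambda$ and $\|M_{\mathcal S}-M_\Lambda\|\le C\|M_{\mathcal S}\Lambda\|/\sqrt N$.

Direct substitution gives
$$
M_\Lambda L_{t,1}=M_\Lambda\{A_t(\theta_0-\theta)-A_{t+jH}(\vartheta-\theta)\}\Lambda .
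$$
With $b=|\beta_0-\beta|+|\vartheta_\beta-\beta|$, it also gives
$$
M_\Lambda L_{t,2}=M_\Lambda\{(\rho_0-\rho)A_{t-1}(\theta_0)-(\vartheta_\rho-\rho)A_{t-1+jH}(\theta_0)\}\Lambda+O(b\sqrt N).
$$
By Lemma B.3(iv), the terms with $l=1$ contribute at least $cNTb^2-o_p(NT)$ to (A.5). Those with $l=2$ contribute at least $NT\{c(\rho_0-\rho)^2-Cb^2\}-o_p(NT)$. Adding the first bound and a small multiple of the second yields
$$
Q_j(\theta)-Q_0\ge cNT|\theta-\theta_0|^2-o_p(NT).
$$
With probability tending to one, rule (b) excludes every $\theta$ with $|\theta-\theta_0|\ge\delta_0$. Together with Step 3, this proves (ii). ∎

### A.5 Proof of Theorem 5.4

**Part (i).** Write $y=\chi+\xi$, where $\chi$ is driven by $\Lambda G_t$ and $\xi$ by $\epsilon_t$. Let $\mathcal S$ be the subspace of Lemma B.4, and take $\delta$ with $\delta_\rho=0$. By (3.3), $e(\theta_0-\delta)=\Gamma^*+\epsilon+\eta$, where
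$$
\Gamma^*_t=\Lambda G_t+A_t(\delta)P_{\mathcal S}\chi_{t-1},\qquad 
\eta_t=A_t(\delta)(M_{\mathcal S}\chi_{t-1}+\xi_{t-1}).
$$
The matrix $\Gamma^*$ is a function of $(A,G)$ and has rank at most $q+s\dim\mathcal S\le R$. The errors $\Gamma^*+\epsilon$ therefore define a law in $\mathcal Q_R(\theta_0-\delta)$.

The drift $\eta$ is predictable. Since $\operatorname{Var}(\xi_t\mid A)\preceq CI_N$ and $\|A_t(\delta)\|_F\le C|\delta|$,
$$
\mathbb E\|\eta\|_F^2\le C|\delta|^2\,T\big(1+Ne^{-(1-\varepsilon)\psi_s(R)}\big).
$$
Choose $\mu>0$ with $\Phi(\mu-z_\alpha)+\mu^2\le2\alpha$, and choose $|\delta|$ so that the right side equals $\mu^4$. By Lemma B.1(i) and Markov's inequality, the region excludes $\beta_0-\delta_\beta$ with probability at most $2\alpha$ under the benchmark. It excludes $\beta_0$ with probability at most $\alpha$. This proves (i).

**Part (ii): the networks.** Take $q$ rooted trees of depth $k$, in which every nonterminal vertex has $s$ children. Let $k$ be the smallest depth for which the number $n=q(s+\dots+s^k)$ of nonroot vertices exceeds $R$. Then $n\le s(R+q)=N^{o(1)}$.

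Assign to each vertex $\omega$ the normalized indicator $v_\omega$ of a group of nodes, with the groups disjoint. Write $\omega l$ for the $l$-th child of $\omega$. For $\omega$ at depth $i<k$, set
$$
B_lv_\omega=w_iv_{\omega l},\qquad w_i^2=(qks^i)^{-1},
$$
and let $B_l$ vanish on the orthogonal complement of these vectors. Then $B_l$ has zero diagonal and $\|B_l\|_F=1$.

Put $A_{1,t}=\sum_lf_{lt}B_l$, with $f_{1t}=1$ if $s=1$ and independent symmetric signs otherwise. Its spectral norm is $\sqrt{s/(qk)}\to0$. Take $\beta_0=1$, $\rho=0$ and $\Xi=0$, and let the columns of $\Lambda$ be $\sqrt N$ times the root vectors.

**The region.** Let $U$ collect the nonroot vectors. Put $x_t=U'A_{1,t}y_{t-1}$ and $\Omega=\sum_tx_tx_t'$, and define
$$
D(\beta)=\sum_tU'e_t(\beta)x_t'\,(TI+\Omega)^{-1/2},\qquad 
c_*^2=n\{\log\det(I+\Omega/T)+2\log(nN/\alpha)\}.
$$
The region is $\{\beta:\sigma_{R+1}(D(\beta))\le c_*\}$.

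We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). If $x_t$ is known at time $t-1$ and $\zeta_t$ is conditionally standard normal, then with probability at least $1-a$,
$$
\Big|(TI+\Omega)^{-1/2}\sum_t\zeta_tx_t\Big|^2\le\log\det(I+\Omega/T)+2\log(1/a).
$$
Apply this to each coordinate of $U'\epsilon_t$, conditionally on $(\Gamma,A)$. With probability at least $1-\alpha/N$, the contribution of $\epsilon$ to $D$ has norm at most $c_*$. At the true coefficient, the rest of $D$ has rank at most $R$. This proves coverage on $\mathcal Q_R$.

**The diameter.** At the benchmark $U'\Lambda=0$. On the same event, every $\beta$ in the region satisfies
$$
|\beta-\beta_0|\le2c_*\sqrt{T+\lambda_{\min}(\Omega)}\big/\lambda_{\min}(\Omega). \tag{A.6}
$$
For $t>k$, each coordinate of $x_t$ is a sum of shocks to ancestors, multiplied by weights and signs along the connecting paths. It is Gaussian, with variance at least
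$$
N\prod_{i<k}w_i^2=N(qk)^{-k}s^{-k(k-1)/2}=Ne^{-(1+o(1))\psi_s(R)}=N^{1-\gamma+o(1)}.
$$
Two distinct coordinates share a shock only if their vertices lie in the same tree at the same depth. Their sign products are then orthogonal, so all coordinates are uncorrelated.

The $T'=\lfloor(T-1)/k\rfloor$ vectors $x_{k+1},x_{2k+1},\dots$ are i.i.d. After standardizing their coordinates, their sample second moment differs from $I_n$ by at most $3n^2/T'\to0$ in mean squared Frobenius norm. Hence $\lambda_{\min}(\Omega)\ge TN^{1-\gamma+o(1)}$ with probability tending to one. Also $\operatorname{tr}\Omega/T=O_p(N)$, so $c_*=N^{o(1)}$. Substituting into (A.6) completes the proof. ∎

## B Auxiliary lemmata

**Lemma B.1.** Let $w_1,\dots,w_T$ be independent standard Gaussian vectors, independent of a random element $\omega$. Let $\eta_t$ be a function of $(\omega,w_1,\dots,w_{t-1})$.

(i) If $0\le\phi\le1$ and $\mathbb E\phi(\omega,w)\le\alpha$, then for every $\mu>0$,
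$$
\mathbb E\phi(\omega,w+\eta)\le\Phi(\mu-z_\alpha)+\mathbb P\Big(\sum_t|\eta_t|^2>\mu^2\Big).
$$

(ii) If $\sum_t|\eta_t|^2\to_p\sigma^2$ along a sequence of such arrays, then $\sum_t\eta_t'w_t\to_d\mathcal N(0,\sigma^2)$.

*Proof.* Set the drift to zero from the first time its accumulated squared norm would exceed $\mu^2$. Append one Gaussian coordinate, unused by $\phi$, with a drift that makes the total exactly $\mu^2$. For the modified array let $M=\sum\eta_t'w_t$. Successive conditioning gives $\mathbb Ee^{\lambda M-\lambda^2\mu^2/2}=1$ for all $\lambda$, so $M\sim\mathcal N(0,\mu^2)$.

Under the measure with density $e^{-M-\mu^2/2}$, the pair $(\omega,w+\eta)$ has the original law of $(\omega,w)$. Thus $\mathbb E[\phi(\omega,w+\eta)e^{-M-\mu^2/2}]\le\alpha$. By the Neyman–Pearson lemma,
$$
\mathbb E\phi(\omega,w+\eta)\le\mathbb P(M>\mu z_\alpha-\mu^2)=\Phi(\mu-z_\alpha).
$$
Adding the probability that the drift was stopped proves (i). For (ii), let $\mu^2$ decrease slowly to $\sigma^2$, so that the stopping probability and the appended drift both vanish. ∎

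**Lemma B.2.** Let $\Gamma=\Lambda G'$ have rank $q$, and put $\sigma=\sigma_q(\Gamma)$. If $\|Z\|,\|Z^*\|\le m\le\sigma/4$, then
$$
\|\Pi(\Gamma+Z)-\Pi(\Gamma+Z^*)-M_\Lambda(Z-Z^*)M_G\|_F\le C\sqrt q\,\frac m\sigma\|Z-Z^*\| .
$$

*Proof.* Let $\mathcal H(Z)=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}$. Then
$$
\mathcal H(\Pi(\Gamma+Z))=\frac1{2\pi i}\oint_{|z|=\sigma/2}z\,\{z-\mathcal H(\Gamma+Z)\}^{-1}dz .
$$
Expand around the resolvent of $\mathcal H(\Gamma)$, whose norm on the contour is at most $2/\sigma$. The term of order zero vanishes, and the residue of the linear term is $\mathcal H(M_\Lambda ZM_G)$. The terms of order $k\ge2$ for $Z$ and $Z^*$ differ by at most $k(2m/\sigma)^{k-1}\|Z-Z^*\|$. Summing proves the bound in spectral norm. The matrix in the statement has rank at most $4q$, which gives the Frobenius bound. ∎

**Lemma B.3.** Let Assumptions 1–3 hold, with $N,T,H\to\infty$ and $i,j$ fixed. Put $\tilde{\mathcal X}^j_a=\mathcal X^j_{a,\theta_0}-\mathbb E\mathcal X^0_{a,\theta_0}$ and $\tilde X_a^j=\tilde{\mathcal X}^j_a(\nu)$.

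(i) If the centred vectors $\zeta_t$ are functions of the networks at times $t-l+1,\dots,t$, and $|\zeta_t|\le c_t$, then $\mathbb E|\sum_t\zeta_t|^2\le Cl\sum_tc_t^2$.

(ii) If $Z,Z^*$ are functions of $(G,\epsilon)$ and $\bar z=\max_t|Z_t|$, then
$$
\langle\tilde{\mathcal X}^j_a(Z),Z^*\rangle=O_p(\bar z\|Z^*\|_F),\qquad\|\tilde{\mathcal X}^j_a(Z)P_G\|_F=O_p(\bar z).
$$

(iii) $(NT)^{-1}\langle\tilde X^i_a,M_\Lambda\tilde X^j_b\rangle\to_pV_{ab}\mathbf 1\{i=j\}$.

(iv) Under Assumption 5, for $j\ne0$ and uniformly in bounded $d,d^*$,
$$
\frac1{NT}\sum_t\|M_\Lambda\{A_t(d)-A_{t+jH}(d^*)\}\Lambda\|_F^2\ge c(|d_\beta|^2+|d^*_\beta|^2)-o_p(1).
$$

*Proof.* Absolute regularity gives $|\mathbb E\zeta_t'\zeta_{t'}|\le Cc_tc_{t'}\min(1,\kappa^{|t-t'|-l})$. Summing proves (i).

For (ii), condition on $(G,\epsilon)$ and expand as in (3.2). The centred coefficients at lag $l$ have norm at most $C\kappa^l$. Apply (i) for each $l$ and sum by Minkowski's inequality. For the second bound, do this for each vector of an orthonormal basis of the columns of $G$.

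For (iii), expand in two lags $l,l'$. After division by $N$, each summand has $L^4$ norm at most $C\kappa^{l+l'}$, so it suffices to treat fixed lags. The summand at $t$ depends on $(A,G,\epsilon)$ only in intervals of bounded length near $t$, $t+iH$ and $t+jH$. This joint process is absolutely regular at a geometric rate, uniformly in $N$.

The covariance of the summands at $t$ and $t'$ therefore tends to zero as the distance from $t-t'$ to $\{0,\pm iH,\pm jH,\pm(i-j)H\}$ grows. Hence the variance of the time average vanishes. For $i=j$, the expectations sum to $V_{ab}+o(1)$ by stationarity. For $i\ne j$, they tend to zero, because the two centred coefficients become independent as $H\to\infty$.

For (iv), the same variance argument applies to each coefficient of the quadratic form in $(d,d^*)$. The second moment of the difference is at least its variance. As $H\to\infty$, this is the sum of the two variances up to $o(N)$, and Assumption 5 applies. ∎

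**Lemma B.4.** Let Assumptions 1, 2 and 6 hold, and let $\chi_t=A_t(\theta_0)\chi_{t-1}+\Lambda G_t$ with $\chi_0=0$. For every $\varepsilon>0$ and all large $R$, there is a deterministic subspace $\mathcal S$ with $q+s\dim\mathcal S\le R$ and
$$
\mathbb E\|M_{\mathcal S}\chi\|_F^2\le NTe^{-(1-\varepsilon)\psi_s(R)} .
$$

*Proof.* Stability gives $\mathbb E\|\chi\|_F^2\le CNT$.

*The case $s=1$.* By linearity, consider the part of $\chi$ driven by a single column $\lambda$ of $\Lambda$. Let $v_1,v_2,\dots$ orthonormalize $\lambda,B_1\lambda,B_1^2\lambda,\dots$. Let $M_i$ project off $v_1,\dots,v_i$, with $M_0=I$, and put $b_i=|M_iB_1v_i|$. If the sequence terminates, this part of $\chi$ lies in its span and the later errors are zero.

The matrix $A_t(\theta_0)$ maps $\operatorname{span}(v_1,\dots,v_{i-1})$ into $\operatorname{span}(v_1,\dots,v_i)$. It follows that
$$
|M_i\chi_t|\le\kappa|M_i\chi_{t-1}|+Cb_i|M_{i-1}\chi_{t-1}|,
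$$
and hence $\|M_i\chi\|_F\le Cb_i\|M_{i-1}\chi\|_F$. Since $\sum_ib_i^2\le\|B_1\|_F^2\le1$, the arithmetic-geometric mean inequality gives $\prod_{i\le k}b_i^2\le k^{-k}$.

Take $k=\lfloor R/q\rfloor-1$, and let $\mathcal S$ be the sum of the $q$ spaces $\operatorname{span}(v_1,\dots,v_k)$. The squared error is at most $CNT(C/k)^k=NTe^{-(1+o(1))\psi_1(R)}$.

*The case $s\ge2$.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\chi\chi'/(NT)$, padded with zeros, and let $\tau(n)=\sum_{i>n}\lambda_i$. Let $\mathcal T$ be the leading eigenspace of dimension $n+m$, and put
$$
\mathcal T^+=\operatorname{span}\Lambda+\sum_lB_l\mathcal T .
$$
The zero diagonals imply $|\rho_0|\le\kappa$, so
$$
|M_{\mathcal T^+}\chi_t|\le\kappa|M_{\mathcal T^+}\chi_{t-1}|+C\sum_l|B_lM_{\mathcal T}\chi_{t-1}| .
$$
Moreover, $\mathbb E\|B_lM_{\mathcal T}\chi\|_F^2\le NT\lambda_{n+m+1}\le NT\tau(n)/m$. Since $\dim\mathcal T^+\le q+s(n+m)$, we obtain
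$$
\tau\big(q+s(n+m)\big)\le C\tau(n)/m .
$$
Fix $a>0$, and set $n_0=1$ and $n_{i+1}=q+s(n_i+\lceil an_i\rceil)$. Then $s^i\le n_i\le C\{s(1+a)\}^i$, and the recursion gives
$$
\log\tau(n_i)\le-\tfrac12i^2\log s+O(i).
$$
Take the largest $i$ with $q+sn_i\le R$, so that $i\ge\log R/\log\{s(1+a)\}-O(1)$. The leading eigenspace of dimension $n_i$ has the required properties once $a$ is small enough. ∎
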